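\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tree}{\mathcal{T}}

\begin{document}
\title{Tempered Centrality and the Seeding of Rival Opinions on Random Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We ask what a seed is worth in the network influence game of Johnson, George, and D'Souza when the dynamic halts after opinions have spread but before they agree. We answer this for large random directed networks in which every node listens to $d$ others with fixed weights, assuming fixed budgets and a background opinion below an explicit inverse power of the number of nodes $n$. Throughout a window of horizons of order $\log n$, the payoffs at all but a vanishing fraction of the strategy profiles are asymptotically the consensus payoffs of a \emph{different} network, obtained by raising every weight to a power $\theta$ and renormalizing. The exponent is an explicit function of the horizon and rises from $0$ to $1$ across the window. If players must target segments containing a fixed fraction of the population, then targeting the nodes most central in this tempered network is asymptotically dominant. When the weights are unequal, both eigenvector centrality and total diffusion centrality can misjudge a seed by any constant factor.
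\end{abstract}

\section{Introduction}
A campaign that can approach only a few people needs a way to rank them \cite{KKT}. When opinions evolve by DeGroot averaging \cite{DeGroot} and there is time to reach a consensus, eigenvector centrality provides the ranking. Elections and purchases, however, often take place while people still disagree.

Johnson, George, and D'Souza \cite{JGD} model this with the \emph{network influence game} (NIG). Rival players seed a few nodes, the averaging runs for $T$ steps, and each node divides one unit of utility among the players in proportion to its opinions of them. They observe that eigenvector centrality need not identify good seeds before consensus, and they describe transient influence by adapting the diffusion centrality of Banerjee et al.\ \cite{Banerjee}. Because every node normalizes its opinions, a faint opinion at one node counts as much as a strong opinion at another. A seed's total influence therefore need not determine its payoff, and it is not clear that any single number does. We ask whether, on a typical large network, there is a centrality that determines the payoffs before consensus, and how it depends on $T$.

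We show that there is one when each of $n$ nodes listens to $d$ random others with fixed weights $p_1,\dots,p_d$. It is the eigenvector centrality of the same graph with weights proportional to $p_1^\theta,\dots,p_d^\theta$. The exponent is near $0$ when seeds first reach a positive fraction of the population, so that weak and strong ties count almost equally, and it reaches $1$ at the mixing time. We assume that budgets are fixed and that the background opinion of unseeded nodes is below an explicit inverse power of $n$, whose exponent we show to be sharp. The result covers all but a vanishing fraction of the strategy profiles.

Section~\ref{sec:model} defines the game, the network, and tempered centrality. Section~\ref{sec:pay} proves the main result, Proposition~\ref{prop:main}. It also shows that, under a non-lattice condition, individual opinions follow a generalized arcsine law, so the population is far from agreement. Section~\ref{sec:br} gives an asymptotically dominant strategy for players who target segments of linear size, and shows that the usual centralities fail when the weights are unequal. Section~\ref{sec:con} compares the results and methods with earlier work.

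\section{Model}\label{sec:model}
We first recall the game of \cite{JGD}. There are $m\ge2$ players and a set $V$ of $n$ nodes. The entry $P(v,u)$ of a stochastic matrix $P$ is the weight that $v$ gives to $u$. One step of the dynamic multiplies the opinions by $\Gamma=(1-\alpha)I+\alpha P$, where $0<\alpha<1$. Player $i$ seeds a set $s_i$ of at most $b_i$ nodes. Write $S=\bigcup_i s_i$, and let $m_u$ be the number of players who seed $u$. A node $u\in S$ starts with opinion $1/m_u$ toward each of those players and $0$ toward the rest. Every other node starts with the \emph{background opinion} $\varepsilon\in(0,1/m)$ toward every player. After $T$ steps, the relative opinion of $v$ toward $i$ is
\begin{equation}\label{eq:R}
R_i^v=\frac{\sum_{u\in s_i}\Gamma^T(v,u)/m_u+\varepsilon\,(1-\Gamma^T(v,S))}{\Gamma^T(v,S)+m\varepsilon\,(1-\Gamma^T(v,S))},
\end{equation}
and the utility of player $i$ is $\pi_i(s)=\frac1n\sum_vR_i^v$. Here and below, a function evaluated at a set of nodes is summed over that set.

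Fix $d\ge2$ and positive weights $p=(p_1,\dots,p_d)$ with sum one. In the random network $G$, each node $v$ independently chooses a uniformly random list $f_1(v),\dots,f_d(v)$ of distinct other nodes, and $P(v,u)=\sum_jp_j\one[f_j(v)=u]$. We call the pair $(v,j)$ a \emph{tie} of type $j$ pointing to $f_j(v)$. Some nodes will have no listeners, so we drop the assumption in \cite{JGD} that the network is strongly connected.\footnote{It can be restored, with an arbitrarily small change in all utilities, by adding edges of sufficiently small weight.}

The parameters $d,p,\alpha,m,b_1,\dots,b_m$ stay fixed as $n\to\infty$. We write \emph{whp} for ``with probability tending to one''. Logarithms are natural, and $H$ denotes entropy.

Most proofs use the network $G^*$ in which all the $f_j(v)$ are independent and uniform on $V$. The network $G$ is $G^*$ conditioned on an event whose probability tends to $e^{-d(d+1)/2}$. Convergence in probability therefore transfers from $G^*$ to $G$.

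We use the following case of a theorem of Bordenave, Caputo, and Salez \cite[Theorem~1]{BCS2}. For any fixed positive weights $p$, the matrix $P$ of $G$ whp has a unique stationary distribution $\nu$, and
\begin{equation}\label{eq:mix}
\max_v\|P^t(v,\cdot)-\nu\|_1\to0\ \text{ in probability, if }\ \liminf\frac{t}{\log n}>\frac1{H(p)}.
\end{equation}
Their model allows loops. Ours is theirs conditioned on having none, an event whose probability tends to $e^{-d}$.

\subsection{Tempered Influence}\label{sec:temp}
For $0<\theta\le1$, define
\[
q_j=\frac{p_j^\theta}{\sum_{j'}p_{j'}^\theta},\qquad r=\Big(\sum_jp_j^\theta\Big)^{-1/\theta},\qquad D=1-\alpha+\frac\alpha r,\qquad a=\frac{\alpha}{rD}.
\]
The \emph{tempered network} has the ties of $G$ with the weights $q$ in place of $p$. Let $Q$ be its matrix. The \emph{tempered centrality} $c_\theta$ is $n$ times the stationary distribution of $Q$; in the unlikely event that this is not unique, set $c_\theta\equiv1$. Thus $c_1$ is eigenvector centrality. Put
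\begin{equation}\label{eq:rho}
\rho_i^\theta(s)=\frac{\sum_{u\in s_i}c_\theta(u)/m_u}{c_\theta(S)},
\end{equation}
with the value $1/m$ if $c_\theta(S)=0$. This is the utility of player $i$ at consensus on the tempered network, in the limit $\varepsilon\to0$.

The horizon and the scale of opinions that correspond to $\theta$ will be given by
\[
\lambda(\theta)=\frac1{aH(q)}=\frac{\alpha+(1-\alpha)r}{\alpha H(q)},\qquad \gamma(\theta)=\frac1\theta-\lambda(\theta)\log D .
\]
As $\theta$ increases, $r$ strictly increases from $0$ to $1$, and $H(q)$ does not increase, since its derivative is $-\theta\operatorname{Var}_q(\log p_j)$. Hence $\lambda$ is an increasing bijection from $(0,1)$ onto the \emph{window}
\[
\Big(\frac1{\log d},\ \frac1{\alpha H(p)}\Big).
\]
In terms of relative entropies, $\gamma=1+\lambda\,[\mathrm{KL}(a\|\alpha)+a\,\mathrm{KL}(q\|p)]$, so $\gamma>1$ for $\theta<1$. For example, if $p=(0.9,0.1)$ and $\alpha=1/2$, the window is about $(1.44,6.15)$. At $\theta=1/2$ we have $\lambda\approx2.89$, $\gamma\approx1.24$, and $q=(0.75,0.25)$.

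Tempered centrality has a local description. Let $\tree$ be the random tree in which each node has an independent Poisson$(1)$ number of children of each type $j$. Give each node the product of the $q_j$ along its path from the root, and let $W^{(g)}$ be the sum of these products over generation $g$. This is the martingale of Biggins \cite{Biggins}. Its $g$th increment has variance $\chi^g$, where $\chi=\sum_jq_j^2<1$, so it converges in $L^2$ to a limit $W=W_\theta$ of mean one. By the branching property, $\Pr[W=0]$ solves $z=e^{d(z-1)}$. It is less than one, so it equals the extinction probability $\eta$ of $\tree$.

In the network, set $c^{(g)}(u)=\sum_vQ^g(v,u)$. To \emph{explore} a fixed set $S$ of $k$ nodes to depth $g$, let $J$ be the set of nodes that reach $S$ along fewer than $g$ ties, and reveal all ties that point into $J$. In $G^*$, the number of ties of one type pointing to a given node is binomial with parameters $n$ and $1/n$. The usual branching approximation therefore applies. For fixed $g$, the revealed ties whp form $k$ disjoint trees rooted at $S$, and these converge in distribution to independent copies of the first $g$ generations of $\tree$. When they form such a forest, $c^{(g)}(u)$ is the value of $W^{(g)}$ on the tree of $u$.

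Let $g_n=\lceil\log^2n\rceil$ and $\hat c=c^{(g_n)}$, and define $\hat\rho_i$ by \eqref{eq:rho} with $\hat c$ in place of $c_\theta$. Call $S$ \emph{silent} if at most $\log n$ nodes can reach it and none of them lies on a cycle. In that case no walk of length $g_n$ ends in $S$, so $\hat c$ and every stationary distribution of $Q$ vanish on $S$.

\begin{proposition}\label{prop:local}
Fix $\theta\in(0,1]$, a node $u$, and a profile $s$ with $|S|=k\ge1$.
\begin{enumerate}
\item[(a)] In $G^*$, $\E(\hat c(u)-c^{(g)}(u))^2\le\chi^{g+1}/(1-\chi)+o(1)$, uniformly in $g\le g_n$.
\item[(b)] In $G^*$, $\Pr[S\text{ is silent}]\to\eta^k$. In both networks,
\[
\lim_{\delta\to0}\limsup_{n\to\infty}\Pr[S\text{ is not silent and }\hat c(S)\le\delta]=0 .
\]
\item[(c)] In $G$, $c_\theta(u)-\hat c(u)\to0$ and $\rho_i^\theta(s)-\hat\rho_i(s)\to0$ in probability.
\end{enumerate}
\end{proposition}

\begin{proof}
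(a) Let $g\le t\le g_n$. By symmetry, $\E[c^{(g)}(u)c^{(t)}(u)]$ is $n$ times the probability that two $Q$-walks, of lengths $g$ and $t$ and with independent uniform starting nodes, end at the same node. Generate them in turn, drawing each tie when it is first used. Call a draw of a starting node or a tie a \emph{collision} if it returns a node already seen.

Two or more collisions occur with probability $O(g_n^4/n^2)$. With none, the endpoints differ. With exactly one, they agree precisely when, for some $0\le\ell\le g$, the second walk joins the first at a point where each has $\ell$ steps left, and those steps have the same types. For each $\ell$ this has probability $(1-O(g_n^2/n))\chi^\ell/n$. Hence
\[
\E[c^{(g)}(u)c^{(t)}(u)]=\sum_{\ell=0}^g\chi^\ell+O(g_n^4/n).
\]
Expanding the square gives (a).

(b) By (a), in $G^*$ the variable $\hat c(S)$ converges in distribution to a sum $\Sigma$ of $k$ independent copies of $W$, and $\Pr[\Sigma=0]=\eta^k$. The exploration gives $\liminf\Pr[S\text{ is silent}]\ge\eta^k$. Silence implies $\hat c(S)=0$, while $\limsup\Pr[\hat c(S)\le\delta]\le\Pr[\Sigma\le\delta]$, which tends to $\eta^k$ as $\delta\to0$. This proves both claims in $G^*$, and the second transfers to $G$.

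(c) Applying \eqref{eq:mix} to $Q$ gives $\frac1n\sum_u|c_\theta(u)-\hat c(u)|\to0$ in probability, and the first claim follows by symmetry. If $S$ is silent, both shares are $1/m$ whp. Otherwise (b) keeps their denominators away from zero. \qed
\end{proof}

\section{On the Payoffs Before Consensus}\label{sec:pay}
This section determines the utilities inside the window. Unless stated otherwise, $\theta\in(0,1)$ is fixed and $T/\log n\to\lambda(\theta)$.

A \emph{word} $x=x_1\cdots x_\ell$ is a sequence of tie types, and $vx$ is the node reached from $v$ by following them. Write $|x|=\ell$ and $p(x)=p_{x_1}\cdots p_{x_\ell}$, and similarly for other weights. The binomial theorem gives
\[
\Gamma^T(v,u)=\sum_x\omega(x)\one[vx=u],\qquad \omega(x)=\binom T{|x|}\alpha^{|x|}(1-\alpha)^{T-|x|}p(x).
\]
A word leads from $v$ to a given seed with probability about $1/n$. We will see that the opinion of a typical node is decided by the $O(n)$ heaviest words, although these carry a vanishing part of the total weight.

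\subsection{The Heaviest Words}
Let $\sigma_j=rp_j=q_j^{1/\theta}$, and let $B(\ell)$ be the probability that a binomial variable with parameters $T$ and $a$ equals $\ell$. Then
\[
\omega(x)=D^TB(|x|)\,\sigma(x).
\]
The heaviest words have length near $aT$, where $B$ is nearly flat. Appending the letter $j$ to such a word therefore multiplies its weight by about $\sigma_j$. The next proposition replaces $\omega$ by a weight that has this property at every word. We call $\theta$ \emph{non-lattice} if some ratio $\log\sigma_j/\log\sigma_{j'}$ is irrational. If $p_j\ne p_{j'}$, that ratio is strictly monotone in $r$. So for unequal weights all but countably many $\theta$ are non-lattice.

\begin{proposition}\label{prop:words}
There are numbers $\tau=n^{-\gamma(\theta)+o(1)}$ and positive functions $h=h_n$ on words with the following properties, where $N_n(t)=\frac1n\#\{x:h(x)\ge t\}$.
\begin{enumerate}
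\item[(a)] $h(\emptyset)=n^{1/\theta+o(1)}$, and $h(xj)/h(x)\to\sigma_j$ uniformly in $x$.
\item[(b)] $\omega\le\tau h$. For each $\delta>0$, equality fails for only $o(n)$ words with $h\ge\delta$.
\item[(c)] There is a constant $C$ such that, whenever $0<\theta'<\theta<\theta''<1$ and $n$ is large enough, $N_n(t)\le C\max\{t^{-\theta'},t^{-\theta''}\}$ for all $t>0$.
\item[(d)] Every subsequence has a further subsequence along which $N_n$ converges to a left-continuous non-increasing function $N$ at its continuity points. It satisfies $N(t)\le Ct^{-\theta}$, $N(0+)=\infty$, and
\begin{equation}\label{eq:scale}
N(t/\sigma_j)=q_jN(t)\qquad\text{for all }t>0\text{ and all }j.
\end{equation}
If $\theta$ is non-lattice, then $N(t)=t^{-\theta}$.
\end{enumerate}
\end{proposition}

\begin{proof}
The \emph{frontier} of a finite, nonempty, prefix-closed set of words consists of the non-members obtained by appending one letter to a member. Its size is between $1$ and $d$ times the size of the set, and its $q$-weights sum to one. On the frontier of $\{\sigma\ge t\}$ we have $q(x)\ge(t\min_j\sigma_j)^\theta$. Hence, for a constant $C_0$,
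\begin{equation}\label{eq:count}
\#\{x:\sigma(x)\ge t\}\le C_0t^{-\theta}.
\end{equation}

Let $\mu_0$ be the $n$th largest value of $B(|x|)\sigma(x)$, counted with multiplicity. Fix a small $\zeta>0$ and let $\ell=\lceil(a+\zeta)T\rceil$. By the law of large numbers, at least half of the $q$-weight of the words of length $\ell$ lies on words with
\[
e^{-(a+2\zeta)TH(q)}\le q(x)\le e^{-(a+\zeta/2)TH(q)} .
\]
Since $aTH(q)\sim\log n$, there are more than $n$ such words. Stirling's formula gives $B(\ell)\ge n^{-O(\zeta)}$, so $\mu_0\ge n^{-1/\theta-O(\zeta)}$. As $\zeta$ is arbitrary, $\mu_0\ge n^{-1/\theta-\xi}$ for some $\xi=\xi_n\to0$, and we may assume $\xi\log n\to\infty$.

For all $\ell\ge0$ put $\hat B(\ell)=\max\{B(\ell),n^{-2\xi}\}$. Let $\mu$ be the $n$th largest value of $\hat B(|x|)\sigma(x)$, and define
\[
h(x)=\hat B(|x|)\sigma(x)/\mu,\qquad \tau=D^T\mu .
\]
We have $\mu\ge\mu_0$, and $\mu=O(n^{-1/\theta})$ by \eqref{eq:count}. This gives the stated orders of $\tau$ and $h(\emptyset)$. By construction,
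\begin{equation}\label{eq:norm}
N_n(1)\ge1\qquad\text{and}\qquad N_n(t)<1\ \text{ for }t>1 .
\end{equation}

(a) By Hoeffding's inequality, $B(\ell)>n^{-2\xi}$ forces $\ell=(a+o(1))T$, and there $B(\ell\pm1)/B(\ell)\to1$. So $\hat B(\ell+1)/\hat B(\ell)\to1$ uniformly in $\ell$.

(b) The inequality holds because $B\le\hat B$. If it is strict and $h(x)\ge\delta$, then $\sigma(x)\ge\delta\mu n^{2\xi}\ge\delta n^{-1/\theta+\xi}$. By \eqref{eq:count}, there are $O(n^{1-\theta\xi})=o(n)$ such words.

(c) Let $\beta_0=\frac12\min_j\sigma_j$. We may assume $t\le h(\emptyset)$, since otherwise $N_n(t)=0$. Let $E_t$ be the frontier of $\{h\ge t\}$. For large $n$, part (a) gives $\beta_0t\le h<t$ on $E_t$. Since $\sum_j\sigma_j^\theta=1$, it also gives
\[
\sum_jh(xj)^{\theta''}\le h(x)^{\theta''}\qquad\text{and}\qquad\sum_jh(xj)^{\theta'}\ge h(x)^{\theta'}
\]
for every $x$. Moving a frontier outward therefore cannot increase the sum of $h^{\theta''}$ over it, and cannot decrease the sum of $h^{\theta'}$. Taking $\vartheta=\theta''$ if $t\le2$ and $\vartheta=\theta'$ if $t>2$, we obtain
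\[
nN_n(t)(\beta_0t)^\vartheta\le\sum_{x\in E_t}h(x)^\vartheta\le\sum_{x\in E_2}h(x)^\vartheta\le2dn,
\]
where the last step uses \eqref{eq:norm}. So $C=2d/\beta_0$ suffices.

(d) Helly's selection theorem gives $N$. Letting $\theta',\theta''\to\theta$ in (c) gives $N(t)\le Ct^{-\theta}$. Classifying words by their last letter and using (a), we find that $N(t)=\sum_jN(t/\sigma_j)$ for all but countably many $t$, and hence for all $t$ by left-continuity. Thus $F(z)=e^{\theta z}N(e^z)$ is bounded and satisfies
\[
F(z)=\sum_jq_jF(z-\log\sigma_j).
\]
The Choquet--Deny theorem \cite{CD} states that a bounded harmonic function of a random walk on a countable abelian group is invariant under every step of positive probability. Applying it on each coset of the group generated by the $\log\sigma_j$ gives \eqref{eq:scale}. Together with \eqref{eq:norm}, this gives $N(0+)=\infty$. In the non-lattice case, the left-continuous function $F$ has a dense group of periods, so it is constant. By \eqref{eq:norm}, the constant is one. \qed
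\end{proof}

\subsection{The Opinions of Two Nodes}
Fix a subsequence and a limit $N$ as in Proposition~\ref{prop:words}(d). For $w\ge0$, let $Z(w)$ be the sum of the points of a Poisson process on $(0,\infty)$ that has, on average, $wN(t)$ points in $[t,\infty)$. This sum is finite because $\theta<1$, and it is positive for $w>0$ because $N(0+)=\infty$.

\begin{proposition}\label{prop:two}
Fix a set $S$ of $k$ nodes and two further nodes $v_1,v_2$. In $G^*$, along the subsequence,
\[
\Big(\hat c(u),\frac{\Gamma^T(v_1,u)}\tau,\frac{\Gamma^T(v_2,u)}\tau\Big)_{u\in S}\ \longrightarrow\ \big(W_u,Z_{1,u},Z_{2,u}\big)_{u\in S}
\]
in distribution. Here the $W_u$ are independent copies of $W_\theta$. Given these, the $Z_{l,u}$ are independent and $Z_{l,u}$ has the law of $Z(W_u)$.
\end{proposition}

\begin{proof}
Fix $\theta',\theta''$ as in Proposition~\ref{prop:words}(c), a number $\beta$ with $\max_j\sigma_j<\beta<1$, and a continuity point $\delta<1$ of $N$. Take $g$ so large that $\delta\beta^{-g}\ge1$. Call $x$ \emph{heavy} if $h(x)\ge\delta$. There are $O(n)$ heavy words, and each has length $O(\log n)$. We will let $n\to\infty$, then $g\to\infty$, and then $\delta\to0$.

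\smallskip\noindent\emph{Step 1: Discarding light words.}
By symmetry, $\Pr[v_lx=u]\le1/(n-1)$ for every word $x$ and every $u\in S$. So, by Proposition~\ref{prop:words}(b), the contribution of the heavy words to $\Gamma^T(v_l,u)/\tau$ whp equals
\[
Y_{l,u}=\sum_{x\text{ heavy}}h(x)\one[v_lx=u].
\]
The contribution of the other words has mean at most
\begin{equation}\label{eq:light}
\frac1{n-1}\sum_{x:\,h(x)<\delta}h(x)\le\frac n{n-1}\int_0^\delta N_n(t)\,dt=O(\delta^{1-\theta''}).
\end{equation}

\smallskip\noindent\emph{Step 2: Separating the last $g$ ties.}
Explore $S$ to depth $g$. Whp the result is a forest that avoids $v_1$ and $v_2$. Condition on such a forest. Since the law of its shape converges, we may hold the shape fixed as $n\to\infty$. The unrevealed ties are independent and uniform on $V'=V\setminus J$, and $|V'|=n-O(1)$.

Let $\partial_u$ be generation $g$ of the tree of $u$, and let $\partial=\bigcup_u\partial_u\subseteq V'$. For $z\in\partial_u$, let $y_z$ be the word that leads from $z$ to $u$ in the forest. Then $c^{(g)}(u)=\sum_{z\in\partial_u}q(y_z)$. The last $g$ ties of any walk from $v_l$ to $u$ point into $J$, so they belong to the forest. Hence
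\begin{equation}\label{eq:Y}
Y_{l,u}=\sum_{z\in\partial_u}\ \sum_{x:\,xy_z\text{ heavy}}h(xy_z)\one[v_lx=z].
\end{equation}

Redraw, uniformly in $V'$, the one revealed tie of each node in $\partial$. This gives maps $\tilde f_j:V'\to V'$ whose values are all independent and uniform. The walks from $v_l$ along $x$ under $f$ and under $\tilde f$ agree up to their first visit to $\partial$. So the indicators in \eqref{eq:Y} are the same for $f$ and $\tilde f$, unless one of these walks visits $\partial$ at two different times.

Generate one such walk by drawing each tie when it is first used. Call a draw a collision if it lands in $\partial$ or on a node already visited. The first visit to $\partial$ is a collision. If it is the only one, the walk afterwards follows zero or more forest ties and then sees only new nodes outside $\partial$. Two visits therefore require two collisions, which have probability $O(n^{-2}\log^4n)$. By a union bound over the heavy words, we may whp use $\tilde f$ in \eqref{eq:Y}.

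\smallskip\noindent\emph{Step 3: Making the endpoints independent.}
List the pairs $(l,x)$, with $l\in\{1,2\}$ and $x$ heavy, in non-increasing order of $h(x)$. Prefixes then precede their extensions. Put $U_{l,\emptyset}=v_l$, and give every other pair an independent uniform label $U_{l,x}\in V'$. Call a pair \emph{stale} if its label equals an earlier label. Call $(l,x)$ \emph{clean} if $(l,x')$ is not stale for any proper prefix $x'$ of $x$.

Going through the list, set $\tilde f_j(U_{l,x})=U_{l,xj}$ for every clean pair $(l,xj)$. No tie is set twice, because pairs that are not stale have distinct labels. Which tie is set at each stage depends only on earlier labels. Drawing all remaining ties independently therefore produces maps $\tilde f$ with the correct law. For a clean pair $(l,x)$, the walk from $v_l$ along $x$ ends at $U_{l,x}$.

A pair $(l,x)$ is stale with probability at most $2nN_n(h(x))/|V'|\le3N_n(h(x))$. If $xy_z$ is heavy, then deleting the last $\ell$ letters of $x$ leaves a word with $h\ge\delta\beta^{-g-\ell}\ge1$. For such $x$,
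\[
\Pr[(l,x)\text{ is not clean}]\le3C\sum_{\ell\ge1}(\delta\beta^{-g-\ell})^{-\theta'}=O(\delta^{-\theta'}\beta^{g\theta'}).
\]
The joint law of the labels and $\tilde f$ is invariant under permutations of $V'$ that fix $v_1$ and $v_2$, and these preserve cleanliness. So the probability that exactly one of $U_{l,x}$ and the true endpoint equals $z$ is at most $2\Pr[(l,x)\text{ is not clean}]/(|V'|-2)$.

By Proposition~\ref{prop:words}(a) and \eqref{eq:scale}, at every continuity point $t$ of $N$,
\begin{equation}\label{eq:int}
\tfrac1n\#\{x:h(xy_z)\ge t\}\ \longrightarrow\ N(t/\sigma(y_z))=q(y_z)N(t).
\end{equation}
Now sum the error probabilities over $l$, $z$, and $x$, using \eqref{eq:int} with $t=\delta$. We may replace every indicator in \eqref{eq:Y} by $\one[U_{l,x}=z]$, except on an event of probability at most
\begin{equation}\label{eq:err}
K_\delta\,\beta^{g\theta'}c^{(g)}(S)+o(1).
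\end{equation}
Here $K_\delta$ does not depend on $g$ or on the forest. Averaged over the limiting law of the forest, the first term is $kK_\delta\beta^{g\theta'}$.

\smallskip\noindent\emph{Step 4: The Poisson limit.}
The labels are independent, and each one other than $U_{l,\emptyset}$ equals a given $z$ with probability $1/|V'|$. For each $l$ and $u$, consider the nonzero terms of the modified sum \eqref{eq:Y}. By \eqref{eq:int} and the law of rare events, these collections converge jointly to independent Poisson processes on $[\delta,\infty)$. The mean number of points in $[t,\infty)$ is
\[
\sum_{z\in\partial_u}q(y_z)N(t)=c^{(g)}(u)N(t).
\]
Remove the conditioning and let $g\to\infty$. The error \eqref{eq:err} vanishes, $W^{(g)}\to W_\theta$, and Proposition~\ref{prop:local}(a) lets us replace $c^{(g)}$ by $\hat c$. Finally let $\delta\to0$ and use \eqref{eq:light}. \qed
\end{proof}

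\subsection{The Whole Population}
Two nodes suffice to compute the second moment of a population average, which gives our main result.

\begin{proposition}\label{prop:main}
Let $\theta\in(0,1)$, $T/\log n\to\lambda(\theta)$, and $0<\varepsilon\le n^{-\gamma'}$ for a constant $\gamma'>\gamma(\theta)$. For every profile $s$ chosen independently of $G$ and every player $i$,
\[
\pi_i(s)-\rho_i^\theta(s)\to0\quad\text{in probability}.
\]
Consequently, whp $|\pi_i(s)-\rho_i^\theta(s)|=o(1)$ at all but a vanishing fraction of the profiles.
\end{proposition}

\begin{proof}
Up to relabeling the nodes there are only boundedly many profiles, so we may fix one, with $k=|S|\ge1$. By Proposition~\ref{prop:local}(c), it suffices to show that $\E(\pi_i-\hat\rho_i)^2\to0$ in $G^*$. It is enough to do so along each subsequence of Proposition~\ref{prop:words}(d). By symmetry,
\begin{equation}\label{eq:second}
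\E(\pi_i-\hat\rho_i)^2=\E\big[(R_i^{v_1}-\hat\rho_i)(R_i^{v_2}-\hat\rho_i)\big]+O(1/n).
\end{equation}

Suppose $S$ is silent. Outside an event of probability $O(\log n/n)$, neither $v_l$ can reach $S$. Then the vector in Proposition~\ref{prop:two} is zero, and $R_i^{v_l}=\hat\rho_i=1/m$.

The probability of silence tends to $\eta^k$, which is the probability that the limiting vector is zero. So, conditionally on $S$ not being silent, the vector converges to the limit conditioned on $\sum_uW_u>0$. There $\sum_uZ_{l,u}>0$ almost surely. Since $\varepsilon/\tau\to0$, Equation~\eqref{eq:R} shows that $\hat\rho_i$ and the $R_i^{v_l}$ converge jointly to
\[
\rho=\frac{\sum_{u\in s_i}W_u/m_u}{\sum_{u\in S}W_u},\qquad R_l=\frac{\sum_{u\in s_i}Z_{l,u}/m_u}{\sum_{u\in S}Z_{l,u}}\quad(l=1,2).
\]
Condition on the $W_u$. The $k$ Poisson processes that define $R_l$ can be generated from their union by assigning each point independently to $u$ with probability $W_u/\sum_{u'}W_{u'}$. Hence $R_l$ has conditional mean $\rho$. As $R_1$ and $R_2$ are conditionally independent, the right side of \eqref{eq:second} tends to zero. The last assertion follows from Markov's inequality. \qed
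\end{proof}

The payoffs thus have the form they would have at a consensus, but the nodes do not agree. Let $X,X'$ be independent, identically distributed positive $\theta$-stable variables. For $\rho\in[0,1]$, put
\[
L(\rho)=\frac{\rho^{1/\theta}X}{\rho^{1/\theta}X+(1-\rho)^{1/\theta}X'} .
\]
This has Lamperti's generalized arcsine law \cite{Lamperti}. Its support is $[0,1]$ when $0<\rho<1$, and it is the ordinary arcsine law when $\theta=\rho=1/2$.

\begin{proposition}\label{prop:arcsine}
In the setting of Proposition~\ref{prop:main}, suppose that $\theta$ is non-lattice and that the players' seed sets are disjoint. Let $\phi$ be continuous on $[0,1]$, and put $\Phi(\rho)=\E\,\phi(L(\rho))$. Then
\[
\one[c_\theta(S)>0]\,\Big(\frac1n\sum_v\phi(R_i^v)-\Phi\big(\rho_i^\theta(s)\big)\Big)\to0\quad\text{in probability}.
\]
\end{proposition}

\begin{proof}
Now $N(t)=t^{-\theta}$, so $Z(1)$ is $\theta$-stable and $Z(w)$ has the law of $w^{1/\theta}Z(1)$. Independent copies of $Z(w)$ and $Z(w')$ sum to a copy of $Z(w+w')$. Given the $W_u$, the variables $R_1,R_2$ of the previous proof are therefore independent copies of $L(\rho)$. Repeat that proof on the event that $S$ is not silent, with $\phi(R_i^v)$ in place of $R_i^v$ and $\Phi(\hat\rho_i)$ in place of $\hat\rho_i$. Since $\Phi$ is continuous, Proposition~\ref{prop:local}(c) completes the argument. \qed
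\end{proof}

The next proposition describes what happens on either side of the window. It also shows that the exponent in the assumption on $\varepsilon$ is sharp.

\begin{proposition}\label{prop:outside}
Let $T/\log n\to\lambda$, and let $s$ be chosen independently of $G$. The following limits hold in probability.
\begin{enumerate}
\item[(a)] If $\lambda<1/\log d$, then $\pi_i(s)\to1/m$.
\item[(b)] If $\lambda>1/(\alpha H(p))$ and $\varepsilon=o(1/n)$, then $\pi_i(s)-\rho_i^1(s)\to0$.
\item[(c)] If $\lambda=\lambda(\theta)$ with $\theta\in(0,1)$, and $\varepsilon\ge n^{-\gamma'}$ for a constant $\gamma'<\gamma(\theta)$, then $\pi_i(s)\to1/m$.
\end{enumerate}
\end{proposition}

\begin{proof}
By symmetry, it suffices to prove each limit for $R_i^v$ at one node $v\notin S$.

(a) The node $v$ reaches at most $d^{T+1}=o(n)$ nodes within $T$ steps, so whp $\Gamma^T(v,S)=0$.

(b) The matrix $\Gamma^T$ is an average of powers $P^\ell$, with $\ell$ concentrated near $\alpha T$. So \eqref{eq:mix} and symmetry give $n\Gamma^T(v,u)-c_1(u)\to0$ for $u\in S$. If $S$ is silent, both $R_i^v$ and $\rho_i^1$ are $1/m$ whp. Otherwise use \eqref{eq:R} and Proposition~\ref{prop:local}(b,c).

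(c) By Proposition~\ref{prop:two}, $\Gamma^T(v,S)/\tau$ is tight, while $\varepsilon/\tau\to\infty$. \qed
\end{proof}

\section{Best Responses Under Segment Targeting}\label{sec:br}
This section lets strategies depend on the network. Fix $\kappa\in(0,1)$, and call any set of at least $\kappa n$ nodes a \emph{segment}. Player $i$ \emph{targets} a segment by seeding $b_i$ nodes drawn from it independently and uniformly. This is a mixed strategy of the NIG, and the segment may be chosen with full knowledge of $G$. Let $A_\theta$ consist of the $\lceil\kappa n\rceil$ nodes with the largest values of $c_\theta$.

\begin{proposition}\label{prop:dom}
Let $\theta,T,\varepsilon$ be as in Proposition~\ref{prop:main}, and fix $\zeta>0$. Whp, for every player and all segments targeted by the other players, targeting $A_\theta$ yields an expected utility within $\zeta$ of that of the best segment.
\end{proposition}

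\begin{proof}
Let $b=\sum_ib_i$. By Proposition~\ref{prop:main}, the average of $|\pi_i-\rho_i^\theta|$ over all $n^b$ tuples of draws tends to zero in probability. Any choice of segments gives each tuple probability at most $(\kappa n)^{-b}$, and gives a repeated node probability $O(1/n)$. So, uniformly over all choices, the expected utility of $i$ is within $o(1)$ of the expected ratio of the centrality of its own draws to the centrality of all draws, with $0/0$ read as $1/m$.

This ratio is non-decreasing in the centrality of each of the player's own draws. The centrality of a draw from $A_\theta$ stochastically dominates that of a draw from any other segment. \qed
\end{proof}

We now compare tempered centrality with eigenvector centrality $c_1$ and with the \emph{total diffusion centrality} $\bar c(u)=\sum_v\Gamma^T(v,u)$. The latter is the sum of the entries of the diffusion centrality vector of \cite{JGD}, so it measures exactly how much opinion $u$ has generated at time $T$.

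\begin{proposition}\label{prop:fail}
Let $\theta,T,\varepsilon$ be as in Proposition~\ref{prop:main}. Suppose that the $p_j$ are not all equal, and that there are two players with one seed each.
\begin{enumerate}
\item[(a)] For every $K>1$, whp there are $\Omega(n^2)$ pairs $(u,u')$ such that $c_1(u)>Kc_1(u')$ and $\bar c(u)>K\bar c(u')$, but $\pi_1(\{u\},\{u'\})<1/K$.
\item[(b)] Let $\kappa<1-\eta$, and let $\theta'\in(0,1]$ differ from $\theta$. There is a constant $\Delta>0$ such that whp targeting $A_{\theta'}$ against $A_\theta$ yields at most $1/2-\Delta$. The same holds for targeting the $\lceil\kappa n\rceil$ nodes with the largest $\bar c$.
\end{enumerate}
\end{proposition}

\begin{proof}
We first show that, for $\theta'\ne\theta$, the pair $(W_\theta,W_{\theta'})$ computed on one tree $\tree$ has support $[0,\infty)^2$. The corresponding weights $q$ and $q'$ differ, so there are types $j,j'$ with $q_j>q'_j$ and $q'_{j'}>q_{j'}$. Fix $w,w'>0$. With positive probability, generation $g$ consists of exactly $\lceil w/q_j^g\rceil$ nodes whose ancestry is entirely of type $j$ and $\lceil w'/(q'_{j'})^g\rceil$ nodes whose ancestry is entirely of type $j'$. Given this event, the mean of $(W_\theta,W_{\theta'})$ tends to $(w,w')$ as $g\to\infty$. The conditional variance of $W_\theta$ is at most $\operatorname{Var}(W_\theta)(\max q)^g$ times its conditional mean, so it tends to zero, and likewise for $W_{\theta'}$. Hence $(w,w')$ is in the support.

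Exploring from two nodes shows that the empirical distribution of depth-$g$ trees converges in probability. By Proposition~\ref{prop:local}(a,c), the empirical distribution of $(c_\theta(u),c_{\theta'}(u))$ therefore converges in probability to the law of $(W_\theta,W_{\theta'})$. Also, $\bar c(u)$ is an average of the untempered quantities $c^{(\ell)}(u)$, with $\ell\le T$ concentrated near $\alpha T$. The same proposition, with exponent one, gives $\bar c(u)-c_1(u)\to0$ in probability.

(a) Whp, $(c_\theta,c_1,\bar c)$ lies in a prescribed small neighborhood of $(1,2K,2K)$ for $\Omega(n)$ nodes $u$, and in one of $(2K,1,1)$ for $\Omega(n)$ nodes $u'$. For these pairs, $\rho_1^\theta$ is close to $1/(2K+1)$. By Proposition~\ref{prop:main}, so is $\pi_1$, with $o(n^2)$ exceptions.

(b) Choose $w>0$ with $\Pr[W_\theta>2w]>\kappa$, which is possible because $\kappa<1-\eta$. Choose $w'$ with $\Pr[W_{\theta'}\ge w']<\kappa$. Whp, every node of $A_\theta$ has $c_\theta>2w$, and $A_{\theta'}$ contains every node with $c_{\theta'}>w'$. By the support property, $\Omega(n)$ of the latter have $c_\theta<w$.

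Take a bijection from $A_{\theta'}$ to $A_\theta$ that fixes their intersection. It never decreases $c_\theta$, and it raises $c_\theta$ from below $w$ to above $2w$ at $\Omega(n)$ nodes. Since $c_\theta(V)=n$, the opponent's seed has centrality in $[2w,2/\kappa]$ with probability at least $1/2$. So moving from $A_{\theta'}$ to $A_\theta$ raises the expectation of $\rho_1^\theta$ by at least a positive constant, and by symmetry it then equals $1/2$. As in Proposition~\ref{prop:dom}, expected utilities differ from these expectations by $o(1)$. The argument for $\bar c$ is the same as for $\theta'=1$. \qed
\end{proof}

\section{Discussion and Future Work}\label{sec:con}
For the random networks studied here, with fixed budgets and a sufficiently small background opinion, one number per node determines the payoffs at almost all profiles. This makes precise the warning in \cite{JGD} against using eigenvector centrality in the transient regime. Total diffusion centrality agrees with eigenvector centrality at almost all nodes throughout the window. Yet when the weights are unequal, the best segment keeps changing, and weak ties are worth more at earlier horizons. This advantage of weak ties differs from Granovetter's \cite{Granovetter}, since our weak and strong ties are placed in the same way and there are no communities to bridge. Exponents that discount edge weights have been used as tuning parameters in centrality indices \cite{Opsahl}. Here the horizon determines the exponent.

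The closest results on the dynamic are the cutoff theorems of Bordenave, Caputo, and Salez \cite{BCS1,BCS2}. The local approximation of the stationary distribution and the collision counting in Proposition~\ref{prop:local} follow their ideas. Before mixing, their theorems show that a row of the transition matrix puts almost all its mass on a vanishing fraction of the nodes. The utilities of the NIG depend on ratios of the remaining entries, which total variation distance does not see. Proposition~\ref{prop:two} gives the scale of those entries and their joint limit law. To our knowledge, neither this law nor its consequence for the game was known.

The closest results on competition concern first passage percolation \cite{ADMP,ADJ}, where two infections of equal speed divide a random graph in the ratio of two branching process limits. Adoption there is irreversible, and the final shares involve no horizon. Poisson limits for near-optimal paths, with martingale limits as intensities, were obtained by Bhamidi, van der Hofstad, and Hooghiemstra \cite{BHH}, and Proposition~\ref{prop:two} is in that spirit. Stable limits for sums dominated by their largest terms are familiar from random energy and polymer models \cite{BBM,DS}. Laws of the form $W^{1/\theta}X$, with their periodic variants, are fixed points of the smoothing transformation studied by Durrett and Liggett \cite{DL}.

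Our results do not cover exceptional profiles, such as seeding the single most central node or a listener of a rival's seed. They therefore do not decide whether the unrestricted game on $G$ has an exact pure equilibrium inside the window. It would also be interesting to treat undirected random networks, where walks can backtrack, and budgets that grow with $n$.

\end{document}
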